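# The Limits of Training Once: Minimax Rates for Full-Data Calibration under Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

A privately trained model can be calibrated on its own training data, but the generic privacy guarantee leaves a coverage gap that does not shrink with the sample size $n$. We determine how fast any method can close this gap after one run of noisy gradient descent, with no assumptions on the loss or the data. For a fixed privacy budget, full batches, and a number of steps between $\log n$ and any power of $\log n$, the minimax error in training-conditional coverage is $(\log n)^{-1+o(1)}$. In the worst case, the whole training set is therefore worth only $(\log n)^{2+o(1)}$ held-out points. The lower bound applies even to nonprivate methods that see every gradient and noise vector. It holds for all longer runs, extends to Poisson subsampling, and survives retraining with fresh noise. The upper bound is attained by reweighting the training scores at many spectral scales, and it can be achieved at vanishing additional privacy cost.

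## 1 Introduction

Conformal prediction (CP) turns a fitted model into prediction sets by choosing a threshold for a nonconformity score. The threshold is usually chosen on held-out data. Under differential privacy (DP), observations are especially valuable and each retraining consumes privacy budget. Cho and Awan (2026) therefore proposed to train once on all the data and calibrate on the same data.

They proved that the DP guarantee alone leaves a fixed gap from nominal coverage. For DP stochastic gradient descent (DP-SGD), they removed the gap under smoothness, anti-concentration, and a bounded sum of learning rates. Under those conditions the model barely overfits. A calibrator, however, knows the gradients and the injected noise, so it could try to measure the overfitting and undo it. This raises the following question:

> *How much calibration information remains in a dataset after one private training run on all of it?*

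For full-batch training, the answer is about $\log^2 n$ observations' worth. Nominal coverage can be recovered without regularity assumptions, but never at a polynomial rate.

### 1.1 Related Literature and Our Contributions

Private CP began with held-out calibration (Angelopoulos et al., 2022). The closest works to ours are the full-data methods of Cho and Awan (2026) and Wu et al. (2026), which need a privacy-dependent correction or further assumptions. Training-conditional coverage holds for split CP (Vovk, 2012), can fail for full CP (Bian and Barber, 2023), and follows from strong forms of stability (Liang and Barber, 2025). Luo and Barber (2024) study the limits of black-box evaluation of general algorithms.

In adaptive data analysis, DP bounds the error of in-sample averages, but the bound does not vanish at a fixed budget (Dwork et al., 2015; Bassily et al., 2021). The lower bounds of Hardt and Ullman (2014) and Wang et al. (2016) concern the worst of many answers. As in those works, our adversary knows the population. The attack of Wang et al., which uses one round of adaptivity, is the closest precursor of ours. Elder (2016) identified posterior uncertainty in adaptively chosen directions as an obstacle.

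Our weights follow the inverse-likelihood idea of Stoyan and Grabarnik (1991), and are related to weighted CP (Tibshirani et al., 2019) and randomized selective inference (Tian and Taylor, 2018). Revealing a little side information to concentrate a posterior is the pinning idea of Montanari (2008).

Our contributions are as follows.

- **Theoretical.** We show that every one-run calibrator has worst-case coverage error at least of order $1/\log n$ after full-batch training. After $K$ epochs with sampling rate at most $1/2$, the bound is of order $\min\{\sqrt{K/n},1/\log n\}$.
- **Methodological.** We give a multiscale calibrator that matches the full-batch bound up to a factor $(\log n)^{o(1)}$ for polylogarithmically many steps. It works in any dimension and for any loss. The key fact is that its biases at different scales are nearly orthogonal.

Section 2 sets up the problem, Section 3 presents the calibrator, Section 4 states the coverage results, and Section 5 concludes. Proofs are in the Supplementary Material.

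## 2 Background and Motivation

### 2.1 Differential Privacy

Let $D=(Z_1,\dots,Z_n)$ be i.i.d. from $P$. After rescaling the noise to unit variance, DP-SGD releases

$$V_t=\sum_{i=1}^n I_{it}\,g_t(Z_i)+\xi_t,\qquad \sup_z\|g_t(z)\|\le 1/\sigma,\qquad t=1,\dots,T. \tag{1}$$

The $I_{it}\sim\mathrm{Bernoulli}(q)$ and $\xi_t\sim N(0,I)$ are independent, and $\sigma\ge1$ is the noise multiplier. As in privacy accounting, the clipped gradient map $g_t$ may be any function of $V_1,\dots,V_{t-1}$. Put

$$\mu=\frac{q\sqrt T}{\sigma},\qquad K=\frac{qT}{1-q}\in(0,\infty].$$

We treat $n$ as public. Adjacent datasets differ by replacing one record with a null record whose gradients vanish. For $q=1$, the run satisfies $\mu$-Gaussian DP ($\mu$-GDP; Dong et al., 2022). For small $q$, the usual approximate GDP parameter is within a constant factor of $\mu$ (Bu et al., 2020), and $K$ is essentially the number of epochs.

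Throughout, $\mu>0$ and $\alpha\in(0,1)$ are fixed, $n$ is sufficiently large, and $T\ge\log n$. The constants $c,C$ and those hidden in $\lesssim$ depend only on $\mu$ and $\alpha$.

### 2.2 Conformal Prediction

The transcript $V=(V_1,\dots,V_T)$ determines a real-valued score function $s$. A threshold $x$ gives the prediction set $\{z:s(z)\le x\}$, whose coverage on new data is

$$F(x)=P\{z:s(z)\le x\}.$$

The training-conditional coverage error of a threshold $\hat x$ is

$$\operatorname{err}(\hat x)=\operatorname{dist}\bigl(1-\alpha,\ [F(\hat x-),F(\hat x)]\bigr).$$

When $F$ is continuous, this equals $|F(\hat x)-(1-\alpha)|$.

An *instance* consists of $P$ and the rules that determine $g_1,\dots,g_T$ and $s$ from the transcript. Dimensions are finite but unrestricted.

**Definition 1 (One-run calibrator).** The *record* of a run consists of $D$, all $I_{it}$, $\xi_t$ and $V_t$, and the entire realized functions $g_1,\dots,g_T,s$. A *one-run calibrator* is a possibly randomized map from the record to a threshold. The minimax error is

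$$\mathcal R(n,q,T)=\inf_{\text{calibrators}}\ \sup_{\text{instances}}\ \mathbb E\operatorname{err}(\hat x).$$

The calibrator need not be private or efficient. For comparison, the empirical quantile of $m$ held-out scores has expected error $O(m^{-1/2})$.

### 2.3 Intuition on the logarithmic rate

Suppose Gaussian data have an unknown mean of length $R$. In a subspace of dimension much larger than $nR^2$, the data say little about the mean. Training can move this uncertainty into a smaller subspace. It measures the data sum, removes the measured direction, and passes to a random subspace containing what remains of the mean.

With $M$ stages sharing the budget, a $k$-dimensional sum is measured with squared error about $k^2M$. We show that each stage then loses a fraction of about $R^2M$ of the squared length of the hidden mean. Reaching dimension one takes $M\asymp\log n$ stages, so most of the mean survives if $R\log n$ is small. The calibrator is left with a single direction in which it cannot determine the sign of a shift of order $1/\log n$.

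## 3 Multiscale Calibration and Privacy Guarantee

In this section $q=1$, so $\|g_t\|\le\mu/\sqrt T$.

### 3.1 Overall Procedure

The likelihood ratio for deleting $Z_i$ from the run is

$$\exp\Bigl\{-\sum_t\bigl(\langle\xi_t,g_t(Z_i)\rangle+\tfrac12\|g_t(Z_i)\|^2\bigr)\Bigr\}.$$

These weights remove overfitting on average, but they fluctuate together along directions shared by many gradients. We therefore use only directions in which the gradients have small second moment, and average over many cutoffs. Set

$$B=T^3,\qquad m=\lfloor\sqrt n\rfloor,\qquad J=\lfloor n/(2m)\rfloor,\qquad u_l=n^{-1/4}B^{14l},$$

and let $L$ be the largest integer with $u_{L+1}\le1$. If $L<2$, output $+\infty$. Otherwise proceed as follows.

**Algorithm 1 (Multiscale calibration).** After training on all $n$ points, form $J$ disjoint groups of indices. Each consists of a *pilot block* and an *evaluation block* of size $m$. Carry out steps 1–3 in each group.

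1. Let $\Sigma_t$ and $\widehat\Sigma_t$ be the averages of $g_t(Z_i)g_t(Z_i)^\top$ over the pilot and evaluation blocks. If $\|\widehat\Sigma_t-\Sigma_t\|_{\rm op}>u_1$ for some $t$, the group returns the zero function.
2. For $1\le l\le L$, let $\Pi_{l,t}$ project onto the eigenspaces of $\Sigma_t$ with eigenvalues at most $u_l$. Put $a_{l,t}=\Pi_{l,t}g_t$ and
$$w_{l,t}(z)=\exp\Bigl\{-\sum_{r\le t}\bigl(\langle\xi_r,a_{l,r}(z)\rangle+\tfrac12\|a_{l,r}(z)\|^2\bigr)\Bigr\}.$$
3. With $i$ ranging over the evaluation block, the group returns
$$x\mapsto\min\Bigl\{1,\ \frac1{Lm}\sum_{l=1}^L\sum_i\min\{w_{l,T}(Z_i),B\}\,\mathbf 1\{s(Z_i)\le x\}\Bigr\}.$$

Let $\widehat F$ be the average of the $J$ returned functions. Output $\hat x=\inf\{x:\widehat F(x)\ge1-\alpha\}$, with $\inf\emptyset=+\infty$.

### 3.2 Privacy Analysis

For a private release, suppose the scores lie in a public grid of $2^N$ points, with $N\le T$. Replace the last step by an $N$-step noisy binary search that returns its right endpoint, as in Cho and Awan (2026). Each comparison with $1-\alpha$ uses $\widehat F(x)$ plus independent Gaussian noise of standard deviation $\Delta T\sqrt N$, where $\Delta=J^{-1}+\mu B^{-5}$.

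**Proposition 1 (Overall privacy).** Training followed by this private version of Algorithm 1 is $\sqrt{\mu^2+T^{-2}}$-GDP.

## 4 Coverage Analysis

### 4.1 A Universal Lower Bound

**Theorem 1.** Let $q\in(0,1]$ and

$$\rho=\min\Bigl\{\sqrt{K/n},\ \frac1{\log n}\Bigr\}.$$

For every one-run calibrator there is an instance, with Gaussian data and a linear score, such that

$$\mathbb P\{\operatorname{err}(\hat x)\ge c\rho\}\ge1/5.$$

In particular, $\mathcal R(n,1,T)\gtrsim1/\log n$ for every $T\ge\log n$.

Thus holding out $O(n/K+\log^2n)$ points already matches the worst-case accuracy of every full-data calibrator. Conservative calibration does not avoid the bound. A method that always attains coverage at least $1-\alpha$ with probability $0.9$ must, on some instance, overcover by $c\rho$ with probability at least $0.1$.

### 4.2 A Matching Coverage Guarantee

**Theorem 2.** Let $q=1$. On every instance, Algorithm 1 satisfies

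$$\mathbb E\operatorname{err}(\hat x)\le C\,\frac{\log T}{\log n}\,\exp\bigl(C\sqrt{\log\log n}\bigr).$$

The same bound holds for its private version when the scores lie in the public grid.

**Corollary 1 (Minimax rate).** If $T\ge\log n$ and $\log T=(\log n)^{o(1)}$, then

$$\mathcal R(n,1,T)=(\log n)^{-1+o(1)}.$$

This includes $\log n\le T\le(\log n)^A$ for every fixed $A$.

**Remark 1 (Proof sketch and insight).** The bias at cutoff $l$ is a random function $\chi_l$ on the sample space. At each step it is approximately a mixture of functions from a predictable family with $O(1/u_l)$ parameters. The estimator at any smaller cutoff concentrates uniformly over that family, which makes the $\chi_l$ nearly orthogonal. Consecutive cutoffs differ by disjoint parts of one privacy budget, so $\sum_l\|\chi_l-\chi_{l+1}\|^2\le L^{o(1)}$. Together, these facts bound the norm of the average bias by $L^{-1+o(1)}$.

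### 4.3 Instantiation to Plain DP-SGD and Retraining

The lower bound does not need an optimizer with memory, and independent reruns do not remove it.

**Proposition 2.** Theorem 1 remains true under either of the following changes.

(i) If $T\le c\sqrt n$, the instance may be required to be plain DP-SGD. That is, $\theta_t=\theta_{t-1}-V_t$ and $g_t(z)=\nabla\ell(\theta_{t-1};z)$ for one fixed, possibly discontinuous, piecewise linear loss $\ell$, and the score is determined by $\theta_T$.

(ii) The calibrator may also see the records of any prescribed finite number of further runs, performed with fresh noise on datasets of its choice.

## 5 Conclusion and Discussion

One run of private full-batch gradient descent with polylogarithmically many steps leaves enough information to recover nominal coverage for every loss and distribution. The best possible rate is $(\log n)^{-1+o(1)}$. Polynomial rates for training-conditional coverage therefore require further assumptions or information beyond the record.

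These are worst-case results, and the constants in Algorithm 1 are not intended for practice. The lower bound does not rule out exact marginal coverage. Its loss depends on $P$, and it does not cover calibrators that can inspect the loss at arbitrary parameter values. We do not determine the $(\log n)^{o(1)}$ factor, or whether the lower bound is attained when $T$ is polynomial in $n$.

# Supplementary Material

## A Proof of Theorem 1

**Lemma 1.** Let $U$ have density proportional to $e^{\langle a,u\rangle}$ on the unit sphere of $\mathbb R^k$, where $k\ge2$. For every unit vector $e$,

$$\mathbb E\langle U,e\rangle^2\le \frac1k+\frac{\|a\|^2}{k^2}.$$

*Proof.* Rotate so that $a=(\kappa,0,\dots,0)$ with $\kappa\ge0$. The first coordinate $W$ has density proportional to $(1-x^2)^{(k-3)/2}e^{\kappa x}$. Hence $\mathbb EW^3\ge0$. Also $\mathbb EW^2\ge1/k$, because $\cosh(\kappa x)$ increases with $x^2$. The second-moment matrix of $U$ is diagonal, and its other entries equal $(1-\mathbb EW^2)/(k-1)\le1/k$. It therefore suffices to bound $\mathbb EW^2$.

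Integrating the derivatives of $(1-x^2)^{(k-1)/2}e^{\kappa x}$ and $x(1-x^2)^{(k-1)/2}e^{\kappa x}$ over $[-1,1]$ gives

$$(k-1)\mathbb EW=\kappa\,\mathbb E(1-W^2),\qquad k\,\mathbb EW^2=1+\kappa\,\mathbb E(W-W^3).$$

The first identity gives $\mathbb EW\le\kappa/k$, and the second then proves the claim. ∎

**Step 1. The hard instance.** Let $M\ge1$ be the smallest integer with $16^M\ge n\rho^2$. Put $d=16^M$, $k_j=16^{M-j}$, and $R=c_0\rho$ for a small constant $c_0\le1$. For large $n$ we have $2M\le T-1$ and $d\lesssim n/\log^2n$.

Draw $\beta$ uniformly from the sphere of radius $R$ in $\mathbb R^d$. Let $P=N(\beta,I_d)$ and $S=\sum_iZ_i$.

We construct subspaces $\mathbb R^d=H_0\supset\dots\supset H_M$ with $\dim H_j=k_j$ and orthogonal projections $\Pi_j$. Stage $j\in\{0,\dots,M-1\}$ occupies

$$m_j=\Bigl\lfloor\frac T2\Bigl(\frac1M+2^{j-M}\Bigr)\Bigr\rfloor$$

consecutive steps. These lengths satisfy

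$$\sum_jm_j\le T,\qquad T/m_j\le4\min\{M,2^{M-j}\}. \tag{2}$$

Any unused steps have $g_t=0$. During stage $j$, set

$$g_t(z)=\frac{\operatorname{clip}_{C_j}(\Pi_jz)}{2\sigma C_j},\qquad C_j=\sqrt{k_j}+1+4\sqrt{\log n},$$

where $\operatorname{clip}_{C_j}$ projects onto the ball of radius $C_j$.

Let $\bar v_t$ be $V_1+\dots+V_t$ rounded to the nearest point of $d^{-1/2}\mathbb Z^d$. The rounding is needed only for Proposition 2. If stage $j$ starts after step $t_j$, define

$$\widehat S_j=\frac{2\sigma C_j}{qm_j}\,\Pi_j(\bar v_{t_j+m_j}-\bar v_{t_j}),\qquad \eta_j=\widehat S_j-\Pi_jS.$$

Let $e_j=\widehat S_j/\|\widehat S_j\|$. If $\widehat S_j=0$, choose a unit vector $e_j\in H_j$ by a fixed rule. Using an independent seed, draw $H_{j+1}$ uniformly among the $k_{j+1}$-dimensional subspaces of $H_j\cap e_j^\perp$ that contain $\Pi_j\beta-\langle\beta,e_j\rangle e_j$.

Finally, let $s(z)=\langle u,z\rangle$, where the unit vector $u$ spans $H_M$ and is chosen from $H_M$ by a fixed rule.

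Fixing $\beta$ and the seeds gives an instance. It suffices to prove the probability bound on average over them.

**Step 2. The posterior.** Let $\mathcal F_0$ be generated by $D$, all sampling indicators, all noise vectors, and the calibrator's randomness. Let $\mathcal F_{j+1}$ additionally contain $\mathcal F_j$, $\langle\beta,e_j\rangle$ and $H_{j+1}$. Then $e_j$, $\beta-\Pi_j\beta$ and $R_j:=\|\Pi_j\beta\|$ are $\mathcal F_j$-measurable. The record and $\hat x$ are $\mathcal F_M$-measurable.

We claim that, given $\mathcal F_j$,

$$\Pi_j\beta\ \text{ has density proportional to }\ e^{\langle\Pi_jS,\,\cdot\,\rangle}\ \text{ on the sphere of radius }R_j\text{ in }H_j. \tag{3}$$

To prove this, consider the law $\mathbb P_0$ under which the data are $N(0,I_d)$ and independent of $\beta$, with the construction otherwise unchanged. We show by induction that under $\mathbb P_0$ the conditional law in (3) is uniform. This is true for $j=0$.

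After further conditioning on $\langle\beta,e_j\rangle$, the remaining vector is uniform on a sphere in $H_j\cap e_j^\perp$ and is almost surely nonzero. Its joint law with $H_{j+1}$ is invariant under orthogonal maps of that space. Given $H_{j+1}$, it is therefore uniform on the corresponding sphere in $H_{j+1}$. This completes the induction.

The true law has density $\exp(\langle\beta,S\rangle-nR^2/2)$ with respect to $\mathbb P_0$, so Bayes' formula gives (3).

**Step 3. Accuracy of the measured sums.** Fix $\beta$, the seeds and an index $i$. Let $\mathbb E_{-i}$ refer to the run in which $Z_i$ is drawn but not used. Given the past, the data and the other points' indicators, the likelihood ratio of one actual step has second moment

$$1+q^2\bigl(e^{\|g_t(Z_i)\|^2}-1\bigr)\le1+2q^2/\sigma^2$$

under that law. Multiplying over steps and applying Cauchy–Schwarz gives

$$\mathbb Ef\le e^{\mu^2}(\mathbb E_{-i}f^2)^{1/2}$$

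for every nonnegative function $f$ of $(D,V)$.

Under $\mathbb E_{-i}$ and given $H_j$, the vector $\Pi_jZ_i$ is Gaussian in $H_j$ with identity covariance and mean of norm at most one. Its norm exceeds $C_j+x$ with probability at most $n^{-8}e^{-x^2/2}$ for $x\ge0$. Consequently,

$$\mathbb E\|\Pi_jZ_i\|^2\lesssim k_j,\qquad \mathbb E(\|\Pi_jZ_i\|-C_j)_+^2\lesssim n^{-4}.$$

The error $\eta_j$ has four sources, with the following second moments:

- Gaussian noise contributes $4\sigma^2C_j^2k_j/(q^2m_j)$.
- Rounding contributes at most $4\sigma^2C_j^2/(q^2m_j^2)$.
- Subsampling contributes $O\bigl(nk_j(1-q)/(qm_j)\bigr)$.
- Clipping contributes $O(n^{-2})$.

Since $\sigma^2/q^2=T/\mu^2$, we obtain $\mathbb E\|\eta_j\|^2\lesssim k_j(T/m_j)(C_j^2+n/K)$. By (2),

$$\sum_{j<M}\frac{\mathbb E\|\eta_j\|^2}{k_j^2}\lesssim M\sum_{j<M}\Bigl(1+\frac{\log n}{k_j}\Bigr)+\frac nK\sum_{j<M}8^{j-M}\lesssim\log^2n+\frac nK\lesssim\rho^{-2}. \tag{4}$$

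**Step 4. Most of the mean survives.** Since $H_{j+1}\perp\widehat S_j$, we have $\Pi_{j+1}S=-\Pi_{j+1}\eta_j$. Also $\mathbb E\|S\|^2=n^2R^2+nd$ and $d\ge n\rho^2$. Thus (4) yields

$$\Psi:=R^2\sum_{j=0}^M\frac{\mathbb E\|\Pi_jS\|^2}{k_j^2}\le c_0^4+c_0^2+256R^2\sum_{j<M}\frac{\mathbb E\|\eta_j\|^2}{k_j^2}\lesssim c_0^2.$$

Choose $c_0$ so that $\Psi\le1/120$. Since $R_j^2-R_{j+1}^2=\langle\beta,e_j\rangle^2$, Lemma 1 and (3) give

$$\mathbb E(R^2-R_M^2)\le R^2\Bigl(\sum_{j<M}\frac1{k_j}+\Psi\Bigr)\le R^2\Bigl(\frac1{15}+\frac1{120}\Bigr).$$

By Markov's inequality,

$$\mathbb P(R_M<R/2)\le\frac1{10},\qquad \mathbb P\bigl(R\|\Pi_MS\|>1/2\bigr)\le4\Psi\le\frac1{30}.$$

**Step 5. The sign cannot be determined.** Outside these two $\mathcal F_M$-measurable events, (3) shows that $\langle u,\beta\rangle$ takes the values $\pm R_M$ with conditional log odds of absolute value $2R_M\|\Pi_MS\|\le1$. Each sign has conditional probability at least $1/(1+e)$.

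The coverage is $\Phi(\hat x-\langle u,\beta\rangle)$, where $\Phi$ is the standard normal distribution function. For at least one sign, its argument is at distance at least $R_M\ge R/2$ from $\Phi^{-1}(1-\alpha)$. Since $R\le1$, that sign gives $\operatorname{err}(\hat x)\ge c\rho$. Hence

$$\mathbb P\{\operatorname{err}(\hat x)\ge c\rho\}\ge\frac{13}{15(1+e)}>0.23. \tag{5}$$

This proves the theorem. ∎

## B Proof of Theorem 2

If $L<2$, then $\log T\gtrsim\log n$ and the bound is trivial. Otherwise,

$$\frac{\log n}{\log T}\lesssim L\le T,\qquad B^{42}\le n^{1/4}.$$

Write $Pf=\int f(z)\,P(dz)$, also when $f$ is random. We use three standard facts.

**(F1)** If $v_t$ is predictable and $\sum_t\|v_t\|^2\le A^2$, then $\exp\sum_{r\le t}(\langle\xi_r,v_r\rangle-\|v_r\|^2/2)$ is a mean-one martingale. Its $p$th moment is at most $e^{p^2A^2/2}$ for $p\ge1$.

**(F2)** If $f_1,\dots,f_N$ are $\lambda$-Lipschitz and $\xi$ is standard Gaussian, then $\mathbb E\max_j|f_j(\xi)-\mathbb Ef_j(\xi)|\le\lambda\sqrt{2\log(2N)}$.

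**(F3)** Let $N$ functions on a finite population be bounded in absolute value by a function with mean square $A^2$. For a uniform sample of size $k$ without replacement, the expected largest deviation of their sample means from their population means is $O(A\sqrt{\log(2N)/k})$. This follows by symmetrization after the convex comparison with sampling with replacement (Hoeffding, 1963, Theorem 4, whose proof applies to vectors).

**Step 1. Reduction to one group.** Fix a group and label its evaluation block $Z_1,\dots,Z_m$. Given $V$ and the unordered sample, the order of the sample is uniform, while all $g_t$ and $\xi_t$ are fixed. Computing the variance in Frobenius norm gives $\mathbb E\|\widehat\Sigma_t-\Sigma_t\|_{\rm op}\lesssim n^{-1/4}$. The check in step 1 of the algorithm therefore fails with probability $O(TB^{-14})$. Moreover,

$$\Gamma_{l,t}:=\|\Pi_{l,t}\widehat\Sigma_t\Pi_{l,t}\|_{\rm op}\quad\text{satisfies}\quad\mathbb E\Gamma_{l,t}\lesssim u_l. \tag{6}$$

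For any scalars $c_i$, Cauchy–Schwarz gives

$$\Bigl\|\frac1m\sum_{i\le m}c_i\,a_{l,t}(Z_i)\Bigr\|\le\max_i|c_i|\,\sqrt{\Gamma_{l,t}}. \tag{7}$$

Define

$$\widehat P_{l,t}f=\frac1m\sum_{i\le m}w_{l,t}(Z_i)f(Z_i).$$

By (F1), truncating the weights at $B$ costs $O(1/B)$ in expectation. Clipping the estimate at one cannot increase its error. Finally, $\operatorname{err}(\hat x)\le\sup_x|\widehat F(x)-F(x)|$, and $\widehat F$ is an average over groups. It thus suffices to prove

$$\mathbb E\sup_x\Bigl|\frac1L\sum_l\widehat P_{l,T}\mathbf 1\{s\le x\}-F(x)\Bigr|\lesssim\frac{e^{C\sqrt{\log L}}}{L}. \tag{8}$$

**Step 2. Side information.** The objects in this step are used only in the analysis. Choose $m$ training indices outside the group and call their observations *probes*. Put $k_l=\lceil B^5/u_{l+1}\rceil\le m$. Let $Q_{l,t}$ project onto the span of the values of $a_{l,t}$ at the first $k_l$ probes. For independent standard Gaussian vectors $\zeta_{l,t}$, define

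$$\tilde\xi_{l,t}=Q_{l,t}\xi_t+B^{-2}\zeta_{l,t}.$$

Let $\mathcal G_t$ be generated by the pilot block, the probes, and all $V_r,\tilde\xi_{l,r}$ with $r\le t$.

Let $\mathbb P'$ be the law with the same distribution of $(D,V)$, but with

$$\tilde\xi_{l,t}=Q_{l,t}\xi_t^-+B^{-2}\zeta_{l,t},\qquad \xi_t^-:=\xi_t+g_t(Z_1)=V_t-\sum_{i\ne1}g_t(Z_i).$$

The projection $Q_{l,t}$ has rank at most $k_l$, and its range lies in that of $\Pi_{l,t}$. Symmetry of the evaluation block and (6) give

$$\mathbb E\|Q_{l,t}g_t(Z_1)\|^2=\mathbb E\operatorname{tr}(Q_{l,t}\widehat\Sigma_t)\lesssim k_lu_l\lesssim B^{-9}.$$

As laws of $(D,V,\tilde\xi)$, the two measures therefore satisfy

$$\mathrm{KL}(\mathbb P\|\mathbb P')=\frac{B^4}2\sum_{l,t}\mathbb E\|Q_{l,t}g_t(Z_1)\|^2\lesssim TLB^{-5}\le B^{-4}.$$

Squared Hellinger distance is at most KL divergence. Hence every function $X$ of $(D,V,\tilde\xi)$ satisfies

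$$|\mathbb EX-\mathbb E'X|\lesssim B^{-2}\bigl(\mathbb EX^2+\mathbb E'X^2\bigr)^{1/2}. \tag{9}$$

Define $\tilde w_{l,t}$ like $w_{l,t}$, with $\tilde\xi_{l,r}$ in place of $\xi_r$. Let $\widetilde P_{l,t}f$ be the average of $\tilde w_{l,t}f$ over the first $k_l$ probes. This random measure is $\mathcal G_t$-measurable.

Under $\mathbb P$, at each of those probes,

$$\tilde w_{l,t}=w_{l,t}\exp\Bigl(-B^{-2}\sum_{r\le t}\langle\zeta_{l,r},a_{l,r}\rangle\Bigr),\qquad\text{so}\qquad \mathbb E|\tilde w_{l,t}-w_{l,t}|\lesssim B^{-2}. \tag{10}$$

Under $\mathbb P'$, the formula for $\tilde w_{l,t}$ has one more factor, bounded by $e^{\mu^2}$. All these weights thus have bounded second moments under both laws.

**Step 3. The bias as a martingale.** Put $b_{l,t}=g_t-a_{l,t}$. For each fixed $z$, define

$$\Lambda_{l,t}(z)=\exp\sum_{r\le t}\Bigl(\langle\xi_r,b_{l,r}(z)-g_r(Z_1)\rangle-\tfrac12\|b_{l,r}(z)-g_r(Z_1)\|^2\Bigr),$$

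$$\pi_{l,t}(z)=\mathbb E'[\Lambda_{l,t}(z)\mid\mathcal G_t].$$

By (F1), $\pi_{l,t}(z)$ is a $\mathcal G_t$-martingale under $\mathbb P'$ that starts at one. The $p$th moments of $\Lambda_{l,t}(z)$ and $\pi_{l,t}(z)$ are at most $e^{2p^2\mu^2}$.

For every bounded $\mathcal G_t$-measurable random function $f$,

$$\mathbb E'[w_{l,t}(Z_1)f(Z_1)]=\mathbb E'P(\pi_{l,t}f). \tag{11}$$

To see this, let $\varphi$ be the standard Gaussian density. The density of $V_1,\dots,V_t$ given $D$ is $\prod_{r\le t}\varphi(\xi_r)$, and

$$w_{l,t}(Z_1)\prod_{r\le t}\varphi(\xi_r)=\prod_{r\le t}\varphi\bigl(\xi_r^--b_{l,r}(Z_1)\bigr),$$

$$\Lambda_{l,t}(z)\prod_{r\le t}\varphi(\xi_r)=\prod_{r\le t}\varphi\bigl(\xi_r^--b_{l,r}(z)\bigr).$$

For a fixed transcript, neither $\xi^-$ nor the $\mathbb P'$-density of $\tilde\xi$ involves $Z_1$. Integrating and renaming $Z_1$ as $z$ shows that the left side of (11) equals $\mathbb E'P(\Lambda_{l,t}f)$. Conditioning on $\mathcal G_t$ proves (11).

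**Step 4. Uniform concentration.** Call a finite random family $\mathcal A$ of functions *$(l,t)$-admissible* if it is determined by the pilot block and $V_1,\dots,V_t$, its members are bounded in absolute value by $B$, and

$$\log(2|\mathcal A|)\lesssim B/u_{l+1}.$$

Write $\|\nu\|_{\mathcal A}=\max_{f\in\mathcal A}|\nu f|$, and let $\pi P$ denote the measure with density $\pi$ with respect to $P$. We claim that, for such a family and $t'\in\{t,t+1\}$ with $t'\le T$,

$$\mathbb E\|\widehat P_{l,t'}-\widetilde P_{l,t}\|_{\mathcal A}\lesssim1/B, \tag{12}$$

$$\mathbb E'\|\pi_{l,t'}P-\widetilde P_{l,t}\|_{\mathcal A}\lesssim1/B. \tag{13}$$

*Proof of (12) for $t'=t$.* Condition on $V$, the unordered union of the evaluation block and the probes, and all other observations. The functions $w_{l,t}f$ are then fixed. The evaluation block and the first $k_l$ probes are each uniform samples from the union. By (F3) and (F1), the expected largest difference between their means is at most a constant times

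$$B\sqrt{\frac{B}{u_{l+1}k_l}}\le\frac1B.$$

By (10), replacing the probe weights by $\tilde w_{l,t}$ costs another $O(1/B)$.

*Proof of (12) for $t'=t+1$.* Condition on $D,\xi_1,\dots,\xi_t$. Write $w_{l,t+1}(Z_i)=w_{l,t}(Z_i)\,h_i(\xi_{t+1})$, where each $h_i$ has mean one. Set

$$G_f(\xi)=\frac1m\sum_{i\le m}f(Z_i)\min\{w_{l,t}(Z_i),B\}\min\{h_i(\xi),B\}.$$

By (7), $G_f$ is $B^3\sqrt{\Gamma_{l,t+1}}$-Lipschitz. By (F2) and (6), the expected largest deviation of the $G_f$ from their conditional means is at most a constant times

$$B^3\sqrt{u_lB/u_{l+1}}=B^{-7/2}.$$

The two truncated factors have bounded third moments. Hence truncation changes $\widehat P_{l,t+1}f$ and its conditional mean $\widehat P_{l,t}f$ by $O(B\cdot B^{-2})$ in expectation, uniformly over $f$. Thus $\mathbb E\|\widehat P_{l,t+1}-\widehat P_{l,t}\|_{\mathcal A}\lesssim1/B$, and the previous case finishes the proof.

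*Proof of (13).* Choose a $\mathcal G_{t'}$-measurable $f^*\in\mathcal A\cup(-\mathcal A)$ attaining the norm. By (11), the left side of (13) equals

$$\mathbb E'\bigl[w_{l,t'}(Z_1)f^*(Z_1)-\widetilde P_{l,t}f^*\bigr].$$

The integrand has $L^2$ norm $O(B)$ under both laws, so (9) lets us replace $\mathbb E'$ by $\mathbb E$ at cost $O(1/B)$. Under $\mathbb P$, the evaluation points are exchangeable given $\mathcal G_{t'}$. The resulting expectation is therefore $\mathbb E[(\widehat P_{l,t'}-\widetilde P_{l,t})f^*]$, which is bounded by (12).

**Step 5. Different scales are nearly orthogonal.** Let $\chi_l=\pi_{l,T}-1$, viewed in $L^2(\mathbb P'\otimes P)$. We show that

$$|\langle\chi_l,\chi_j\rangle|\lesssim T^{-2}\qquad(j<l). \tag{14}$$

The martingale property gives

$$\langle\chi_l,\chi_j\rangle=\sum_{t=1}^T\mathbb E'P\bigl(\pi_{l,t}(\pi_{j,t}-\pi_{j,t-1})\bigr). \tag{15}$$

Fix $t$ and concatenate $b(z)=(b_{l,r}(z))_{r\le t}$. Since $\operatorname{tr}\Sigma_r\le\mu^2/T$, this vector lies in the space

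$$E=\bigoplus_{r\le t}\ker\Pi_{l,r},\qquad \dim E\le\mu^2/u_l.$$

Both $E$ and the function $b$ are determined by the pilot block and $V_1,\dots,V_{t-1}$. Expanding the square in the definition of $\Lambda_{l,t}$ gives

$$\Lambda_{l,t}(z)=\exp\bigl(\gamma+\langle\kappa,b(z)\rangle-\tfrac12\|b(z)\|^2\bigr).$$

Here $\kappa$ is the projection of $(\xi_r^-)_{r\le t}$ onto $E$, and

$$\gamma=-\sum_{r\le t}\bigl(\langle\xi_r,g_r(Z_1)\rangle+\tfrac12\|g_r(Z_1)\|^2\bigr).$$

The projections are predictable, so $\mathbb E'\|(\gamma,\kappa)\|^2\lesssim1/u_l\le n^{1/4}$.

Take a $1/n$-net of the ball of radius $n$ in $\mathbb R\oplus E$, of size at most $(3n^2)^{1+\dim E}$. Let $\mathcal A$ consist of the zero function and the functions

$$z\mapsto\min\bigl\{B,\ \exp\bigl(\gamma'+\langle\kappa',b(z)\rangle-\tfrac12\|b(z)\|^2\bigr)\bigr\}$$

for $(\gamma',\kappa')$ in the net. Then $\log(2|\mathcal A|)\lesssim(\log n)/u_l\le B/u_{j+1}$, so $\mathcal A$ is $(j,t-1)$-admissible.

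Approximate $\Lambda_{l,t}$ by the member of $\mathcal A$ at the nearest net point, or by zero if $\|(\gamma,\kappa)\|>n$. In $L^2(\mathbb P'\otimes P)$, the three errors are as follows:

- Truncation costs $O(1/B)$, by the fourth-moment bound.
- Rounding to the net costs $O(B/n)$.
- Leaving the ball costs $O(n^{-1/4})$, by Markov's and Hölder's inequalities.

Each is $O(1/B)$. Taking conditional expectations shows that $\pi_{l,t}$ is within $O(1/B)$ of a random convex combination of members of $\mathcal A$. The $t$th term of (15) is therefore bounded in absolute value by

$$O(1/B)+\mathbb E'\|\pi_{j,t}P-\pi_{j,t-1}P\|_{\mathcal A}.$$

By (13), both measures are within $O(1/B)$ of $\widetilde P_{j,t-1}$ in this expected norm. Summing over $t$ gives $O(T/B)$, which is (14).

**Step 6. Summing over scales.** Let $d_{l,t}=b_{l,t}-b_{l+1,t}$ for $l<L$. At each step these are mutually orthogonal spectral components of $g_t$. Hence $\sum_{l,t}\|d_{l,t}(z)\|^2\le\mu^2$ for every $z$. Moreover,

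$$\delta_l:=\log\frac{\Lambda_{l,T}(z)}{\Lambda_{l+1,T}(z)}=\sum_t\langle\xi_t,d_{l,t}(z)\rangle+\sum_t\Bigl(\langle g_t(Z_1),d_{l,t}(z)\rangle-\tfrac12\|d_{l,t}(z)\|^2\Bigr).$$

As a vector indexed by $l$, the first sum is a martingale with conditionally Gaussian increments and total conditional variance at most $\mu^2$. Its norm has bounded fourth moment. The second sum has norm at most $3\mu^2/2$. Thus $\|\sum_l\delta_l^2\|_2\lesssim1$.

With $p=4+\sqrt{\log L}$, the moment bound in Step 3 gives

$$\bigl\|\max_l\Lambda_{l,T}\bigr\|_4\le L^{1/p}e^{2p\mu^2}\lesssim e^{C\sqrt{\log L}}.$$

Jensen's inequality and $|e^x-e^y|\le\max(e^x,e^y)|x-y|$ now give, after enlarging $C$,

$$\sum_{l<L}\|\chi_l-\chi_{l+1}\|_2^2\le\bigl\|\max_l\Lambda_{l,T}\bigr\|_4^2\,\Bigl\|\sum_{l<L}\delta_l^2\Bigr\|_2\lesssim e^{C\sqrt{\log L}}.$$

By (14), $\|\chi_l\|_2^2+\|\chi_{l+1}\|_2^2\le\|\chi_l-\chi_{l+1}\|_2^2+O(T^{-2})$. Using (14) once more, together with $2\le L\le T$, we obtain

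$$\Bigl\|\sum_{l=1}^L\chi_l\Bigr\|_2^2\le\sum_{l=1}^L\|\chi_l\|_2^2+O(L^2/T^2)\lesssim e^{C\sqrt{\log L}}. \tag{16}$$

**Step 7. From bias to coverage.** Let $x_r$ be the $r/B$ quantile of $F$, for $1\le r<B$. Let $\mathcal A$ contain the constant one and all indicators $\mathbf 1\{s\le x_r\}$ and $\mathbf 1\{s<x_r\}$. This family is $(l,T)$-admissible for every $l$.

By monotonicity, restricting the supremum in (8) to $\mathcal A$ loses at most $1/B$. Applying (12), (9) and (13), in that order, gives

$$
\begin{aligned}
\mathbb E\Bigl\|\frac1L\sum_l\widehat P_{l,T}-P\Bigr\|_{\mathcal A}
&\le\mathbb E'\Bigl\|\frac1L\sum_l\widetilde P_{l,T}-P\Bigr\|_{\mathcal A}+O(1/B)\\
&\le\frac1L\,\mathbb E'P\Bigl|\sum_l\chi_l\Bigr|+O(1/B).
\end{aligned}
$$

The last line uses $|f|\le1$ on this family. Now (16) proves (8).

For the private version, let $\epsilon$ be the sum of $\sup_x|\widehat F(x)-F(x)|$ and the largest absolute search noise. Index the grid by $1,\dots,2^N$, and start with endpoints $0$ and $2^N$, assigning $F=0$ to index $0$. Throughout the search, the left endpoint has $F\le1-\alpha+\epsilon$ and the right endpoint has $F\ge1-\alpha-\epsilon$. The endpoints finish adjacent, so $\operatorname{err}(\hat x)\le\epsilon$. The expected largest noise is at most $\Delta TN\lesssim1/T\le1/\log n$, which is absorbed in the bound. ∎

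## C Proof of Proposition 1

Condition on $V$. Changing to an adjacent dataset moves the concatenated vector $\xi=(V_t-\sum_ig_t(Z_i))_t$ by at most $\mu$. The output of the group containing the changed record moves by at most one.

In every other group, the projections and the outcome of the check are unchanged. If the check passes, then $\Gamma_{l,t}\le2u_l\le2B^{-14}$. By (7), the group's output at any $x$ is Lipschitz in $\xi$ with constant $B\sqrt{2T}\,B^{-7}\le B^{-5}$.

Thus $\widehat F(x)$ has sensitivity at most $\Delta$, and each noisy comparison is $(T\sqrt N)^{-1}$-GDP. Squared GDP parameters add under adaptive composition (Dong et al., 2022), which proves the claim. ∎

## D Proof of Proposition 2

**Part (i).** We store the history in extra parameters, in the spirit of Abbe and Sandon (2020). The strategy in Section A depends on the transcript only through the rounded sums $\bar v_t$.

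Write $-\theta=(v,r_1,\dots,r_T)$, with $v\in\mathbb R^d$ and registers $r_t\in\mathbb R^b$, and start at $\theta_0=0$. Choose $b\lesssim d\log n\lesssim n/\log n$ so that the grid points in $[-n^2,n^2]^d$ have distinct codes in $\{\pm1\}^b$. Put $\tau=nq/(8\sigma\sqrt b)$. Call a register *written* if all its coordinates exceed $\tau$ in absolute value.

Suppose exactly $r_1,\dots,r_{t-1}$ are written. Decode their signs as $\bar v_0,\dots,\bar v_{t-2}$, and round $v$ to obtain $\bar v_{t-1}$. Let $G(\theta;z)$ contain the query $g_t(z)$ from Section A in its first block. In register $t$, let it contain the code of $\bar v_{t-1}$ divided by $2\sigma\sqrt b$. Its other coordinates are zero. In all remaining cases, set $G=0$. When every register is written, recover the score in the same way, and otherwise define it arbitrarily.

Let $\ell(\theta;z)=\langle\theta,G(\theta;z)\rangle$. The map $G$ is locally constant in $\theta$ outside a locally finite union of hyperplanes, which the iterates almost surely avoid. Hence $\nabla\ell=G$ along the run, and $\|G\|\le1/\sigma$.

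Since $\sigma\ge1$ and $T\le\sqrt n$, we have $nq\gtrsim n^{3/4}$. Chernoff and union bounds show that the following hold together with probability $1-o(1)$:

- Every batch has size at least $nq/2$.
- Every $\bar v_t$ lies in $[-n^2,n^2]^d$.
- Every accumulated noise coordinate is at most $C\sqrt{T\log n}$ in absolute value.

Now $\tau=n\mu/(8\sqrt{Tb})\gtrsim\sqrt{n\log n/T}$, which exceeds the noise bound when $T\le c\sqrt n$. Writing a register moves each of its coordinates by at least $2\tau$. By induction, all registers are written at the intended times and decoded correctly.

On this event, the record can be simulated from the record in Section A and independent register noise. By (5), the error probability is at least $0.23-o(1)\ge1/5$.

**Part (ii).** Suppose at most $A$ further runs are allowed. Take $100A$ independent copies of the construction, each with its own mean and seeds, and concatenate their data coordinates. Set $g_1=0$, and use $V_1=\xi_1$ to select a uniform copy. Apply Section A to that copy during the remaining $T-1$ steps. This changes only constants, since $T-1\ge2M$.

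With probability at least $0.99$, no further run selects the same copy. On that event, the further records can be simulated from the chosen datasets and the other copies' means and seeds. Those means and seeds are independent of the selected copy, so they count as calibrator randomness in Section A. By (5), the error probability is at least $0.22$. ∎
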